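# The Dennis–Moré theorem at strongly subregular zeros: exact conditions and topological obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev stated a Dennis–Moré theorem for functions that are calm and strongly metrically subregular at a zero, with a Kummer derivative in place of the Jacobian. The statement fails for some Kummer derivatives, and we determine when a suitable one exists. For continuous functions of this kind from a nonzero real Banach space into itself, a suitable derivative that is continuous away from the zero always exists if and only if the dimension is 1, 2, 4, 8 or infinite. In the other dimensions it exists exactly when the index of the zero is ±1 (odd dimension) or odd (even dimension). Otherwise no stationary Newton-type iteration with continuous nonsingular matrices is even locally convergent. For gradients in Hilbert space and self-adjoint derivatives, the list of dimensions becomes 1, 2, ∞. We also treat strongly subregular variational inequalities over a polyhedral cone, for Lipschitz functions vanishing at the origin. Allowing discontinuous derivatives, the Dennis–Moré condition can always be made sufficient there if and only if the cone is pointed or is a subspace.

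**Key words.** quasi-Newton method, q-superlinear convergence, strong metric subregularity, Kummer derivative, topological degree, variational inequality

---

Superlinear convergence of a quasi-Newton iteration

$$f(x_k)+B_k(x_{k+1}-x_k)=0,\qquad k=0,1,\dots, \tag{1}$$

to a zero $\bar x$ of $f$ is usually established through the criterion of Dennis and Moré [1]. Write $s_k=x_{k+1}-x_k$ and $e_k=x_k-\bar x$. Call a sequence *admissible* if it satisfies (1) for some bounded linear operators $B_k$, converges to $\bar x$, and has $e_k\ne0$ and $s_k\neq 0$ for all $k$. Its convergence is *q-superlinear* if $\|e_{k+1}\|/\|e_k\|\to0$.

**Theorem 1 (Dennis–Moré).** *Let $f:\mathbb R^n\to\mathbb R^n$ be continuously differentiable near a zero $\bar x$ with $\nabla f(\bar x)$ nonsingular, and put $A_k=\nabla f(\bar x)$. An admissible sequence converges q-superlinearly if and only if*

$$\lim_{k\to\infty}\frac{\|(B_k-A_k)s_k\|}{\|s_k\|}=0. \tag{2}$$

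From now on $X$ and $Y$ are nonzero real Banach spaces, $L(X,Y)$ carries the operator norm, and $y\otimes x^*$ is the operator $h\mapsto\langle x^*,h\rangle y$. A function $f:X\to Y$ is *calm* and *strongly metrically subregular* at its zero $\bar x$ when, for some positive $L$ and $\kappa$,

$$\kappa^{-1}\|x-\bar x\|\le\|f(x)\|\le L\|x-\bar x\|\quad\text{for all $x$ near $\bar x$}. \tag{3}$$

Let $\mathcal A$ assign a nonempty subset of $L(X,Y)$ to each $x\neq\bar x$ near $\bar x$. Adapting the terminology of [2], we call $\mathcal A$ a *Kummer derivative* of $f$ at $\bar x$ if

$$\sup_{A\in\mathcal A(x)}\|f(x)-f(\bar x)-A(x-\bar x)\|=o(\|x-\bar x\|). \tag{4}$$

Dontchev [2, Theorem 2] stated that under (3) and (4) the conclusion of Theorem 1 holds for arbitrary $A_k\in\mathcal A(x_k)$. The argument obtains two-sided bounds for $A_ke_k$ and then uses them for $A_ke_{k+1}$, where they can fail. The sequel [3] includes an erratum to [2], and we claim no priority for noticing this gap. Other nonsmooth results assume regularity of the operators in $\mathcal A$ themselves; see [4] for equations, and [5] and [6, Theorem 6.4] for generalized equations.

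This leaves the question whether (3), a hypothesis on $f$ alone, is enough once the derivative is well chosen. There is much room for choice. Condition (4) restricts each operator in only one direction, and every calm function has a Kummer derivative [7].

**Definition (Dennis–Moré derivative).** *A mapping $\mathcal A$ with nonempty values, not assumed to satisfy (4), is a Dennis–Moré derivative of $f$ at its zero $\bar x$ if, for every admissible sequence and every choice of $A_k\in\mathcal A(x_k)$, q-superlinear convergence is equivalent to (2). It is called continuous if it is single-valued and continuous on a punctured neighborhood of $\bar x$.*

No continuity at $\bar x$ is required, and the derivative may depend on $\bar x$, as $\nabla f(\bar x)$ does in Theorem 1.

For continuous $f:\mathbb R^n\to\mathbb R^n$ satisfying (3), Theorem 2 shows that the index of $\bar x$ decides whether a continuous Dennis–Moré derivative exists. Theorem 3 finds all pairs $X,Y$ for which every continuous function satisfying (3) has one. Theorem 4 does the same for self-adjoint derivatives in Hilbert space. Theorem 5 concerns variational inequalities over polyhedral cones, where even discontinuous derivatives may not help.

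The topological tools are classical. Degree theory was applied to generalized derivatives by Gowda [8] in the study of local invertibility, and index obstructions to convergence are familiar from feedback stabilization [9]. To our knowledge the classifications below are new.

We start by removing the sequences from the definition. The "if" part of the next result is the standard argument, as in [2, 4].

**Proposition 1 (characterization of Dennis–Moré derivatives).** *Let $f(\bar x)=0$. Then $\mathcal A$ is a Dennis–Moré derivative of $f$ at $\bar x$ if and only if it satisfies (4) and there are $c,C>0$ such that*

$$c\|h\|\le\|Ah\|\le C\|h\|\quad\text{for all } h\in X,\ A\in\mathcal A(x)\text{ and } x\ne\bar x\text{ near }\bar x. \tag{5}$$

**Proof.** Here and in later proofs we take $\bar x=0$. By (1),

$$-(B_k-A_k)s_k=[f(x_k)-A_kx_k]+A_kx_{k+1}. \tag{6}$$

Assume (4) and (5). Under q-superlinear convergence the right side of (6) is $o(\|x_k\|)$ and $\|s_k\|/\|x_k\|\to1$, which gives (2). Conversely, (2) and (6) give $c\|x_{k+1}\|\le o(\|x_k\|+\|x_{k+1}\|)$, so the convergence is q-superlinear.

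Now let $\mathcal A$ be a Dennis–Moré derivative. Suppose we are given $z_j\to0$, operators $C_j\in\mathcal A(z_j)$, and points $w_j$ with $0<\|w_j\|\le\|z_j\|/2$. Pass to a subsequence with $\|z_{j+1}\|\le\|w_j\|/(j+1)$ and consider

$$z_1,\ w_1,\ z_2,\ w_2,\dots,$$

choosing the operator $C_j$ at $z_j$. This sequence is admissible, since (1) can be satisfied with operators of rank at most one. It converges q-superlinearly exactly when $w_j=o(\|z_j\|)$. Moreover, $\|w_j-z_j\|/\|z_j\|\in[1/2,3/2]$.

If (4) fails, choose $z_j$ and $C_j$ with $\|f(z_j)-C_jz_j\|\ge\varepsilon\|z_j\|$ for a fixed $\varepsilon>0$. Take $w_j$ so small that both $w_j$ and $C_jw_j$ are $o(\|z_j\|)$. The convergence is q-superlinear, but (2) fails by (6). Hence (4) holds.

If the upper bound in (5) fails, choose $z_j$, $C_j$ and unit vectors $h_j$ with $2\le\|C_jh_j\|\to\infty$. The points $w_j=\|z_j\|h_j/\|C_jh_j\|$ give the same contradiction.

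If the lower bound fails, choose unit vectors with $C_jh_j\to0$ and put $w_j=\|z_j\|h_j/2$. By (6), (4) and the upper bound, condition (2) holds along both kinds of steps. The convergence is not q-superlinear, again a contradiction. ∎

Conditions (4) and (5) imply (3). Thus calmness, strong subregularity and Kummer differentiability are all necessary for the conclusion of [2, Theorem 2].

They are not sufficient, even for Newton's method applied to a convex function. Given $\lambda\in(0,1)$, choose $\rho\in(0,1)$ with $\lambda=(1-\rho^2)/(3\rho)$. For $x=(\xi,\eta)$ let $g=g_0+p$, where

$$g_0(x)=\tfrac12\sqrt{\xi^4+\eta^4},\qquad p(x)=\tfrac14(\xi+\rho\eta)^4+\tfrac14(\eta-\rho\xi)^4,$$

and let $f=\nabla g$. For $x\ne0$,

$$\nabla^2g_0(x)=(\xi^4+\eta^4)^{-3/2}\begin{pmatrix}\xi^2(\xi^4+3\eta^4)&-2\xi^3\eta^3\\-2\xi^3\eta^3&\eta^2(\eta^4+3\xi^4)\end{pmatrix}.$$

Both summands are convex. The first has a positive definite Hessian off the axes, and the second has one at the nonzero points of the axes. So $\nabla^2g(x)$ is positive definite for all $x\ne0$. The function $f$ is Lipschitz near $0$ and $\langle f(x),x\rangle\ge\|x\|^2/\sqrt2$, so (3) holds. By homogeneity, $\nabla^2g(x)x-f(x)=2\nabla p(x)=O(\|x\|^3)$, so $\nabla^2g$ is a Kummer derivative at $0$.

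On the set $\Omega=\{0<\xi<\delta,\ |\eta|<\xi^{5/2}\}$, the Newton equation $\nabla^2g(x)x^+=2\nabla p(x)$ reads

$$\begin{pmatrix}1+O(\xi^2)&O(\xi^2)\\O(\xi^2)&6\rho^2\xi^2+O(\xi^3)\end{pmatrix}x^+=\begin{pmatrix}O(\xi^3)\\2(\rho-\rho^3)\xi^3+O(\xi^4)\end{pmatrix}.$$

Hence $x^+=(O(\xi^3),\,\lambda\xi+O(\xi^2))$. For small $\delta$ this point lies in the image of $\Omega$ under a quarter turn, and $g$ is invariant under that rotation. From every point of $\Omega$, therefore, Newton's method converges with $\|x_{k+1}\|/\|x_k\|\to\lambda$, although $B_k=A_k$.

This example cannot be repaired by any $\mathcal A$ that is a Kummer derivative at *every* point near $0$; compare [10]. Indeed, fix $\varepsilon>0$ and an open ball $W\subset\Omega$ close to $0$. Let $W_m$ consist of those $z\in W$ such that $\|f(x)-f(z)-A(x-z)\|\le\varepsilon\|x-z\|$ whenever $x\in W$, $\|x-z\|<1/m$ and $A\in\mathcal A(x)$. These sets are closed in $W$ and cover it, so one has an interior point $x$. Letting $z\to x$ gives $\|A-\nabla^2g(x)\|\le\varepsilon$ for $A\in\mathcal A(x)$. The least eigenvalue of $\nabla^2g$ is $O(\xi^2)$ on $\Omega$, so (5) fails.

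We therefore require (4) only at $\bar x$, as [2] does. If $X=Y=\mathbb R^n$ and (3) holds, a Dennis–Moré derivative is easy to write down. Put

$$u(x)=\frac{x-\bar x}{\|x-\bar x\|},\qquad v(x)=\frac{f(x)}{\|f(x)\|},\qquad A(x)=\frac{\|f(x)\|}{\|x-\bar x\|}\,Q(x), \tag{7}$$

where $Q(x)$ is any orthogonal matrix taking $u(x)$ to $v(x)$. We ask whether one can also have continuity, or convex values and upper semicontinuity as for Clarke's generalized Jacobian.

Let $n\ge2$, let $S$ be the unit sphere of $\mathbb R^n$, and fix $a\in S$. For a continuous $\varphi:S\to\mathbb R^n\setminus\{0\}$, write $\deg\varphi$ for the degree of $\varphi/\|\varphi\|$. The *index* of an isolated zero $\bar x$ of a continuous $f$ is the degree of $u\mapsto f(\bar x+ru)$ for small $r>0$. We use two known facts.

First, as $G$ ranges over the continuous maps $S\to GL(n)$, the integers $\deg(Ga)$ form the group $m_n\mathbb Z$, where

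$$m_n=\begin{cases}0&\text{if $n$ is odd},\\1&\text{if } n=2,4,8,\\2&\text{otherwise}.\end{cases}$$

All these values are attained with $G:S\to SO(n)$. They are the Euler numbers of the oriented $n$-plane bundles over the $n$-sphere; see [11, §23]. The deep part, that odd values occur only for $n=2,4,8$, is the theorem of Bott, Milnor and Kervaire [12, 13].

Second, call an iteration $x_{k+1}=N(x_k)$ *locally convergent* to a fixed point $\bar x$ if every neighborhood $V$ of $\bar x$ contains a neighborhood from which all orbits stay in $V$ and tend to $\bar x$. If $N$ is continuous and the iteration is locally convergent, then $\bar x$ has index one as a zero of $x-N(x)$; see [14].

We also need the identity

$$\deg(G\varphi)=(\operatorname{sign}\det G)\deg\varphi+\deg(Ga). \tag{8}$$

To verify it, deform $G$ to equal a constant $G_0$ on the upper hemisphere, and $\varphi$ to equal $a$ on the lower one. Then $G\varphi$ is constant on the equator, and it represents the sum of the homotopy classes of $G_0\varphi$ and $Ga$.

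**Theorem 2 (the index criterion).** *Let $n\ge2$ and let $f:\mathbb R^n\to\mathbb R^n$ be continuous near an isolated zero $\bar x$ of index $d$. The following are equivalent:*

*(a) $n\in\{2,4,8\}$, or $n$ is even and $d$ is odd, or $d=\pm1$.*

*(b) There is a continuous field $B$ of nonsingular matrices on a punctured neighborhood of $\bar x$ such that the iteration $x_{k+1}=x_k-B(x_k)^{-1}f(x_k)$, held at $\bar x$ if it gets there, is locally convergent to $\bar x$.*

*If $f$ satisfies (3), these are also equivalent to each of the following:*

*(c) $f$ has a continuous Dennis–Moré derivative at $\bar x$.*

*(d) $f$ has a Dennis–Moré derivative at $\bar x$ that is convex-valued and upper semicontinuous on a punctured neighborhood of $\bar x$.*

**Proof.** Condition (a) says that $d\in\pm1+m_n\mathbb Z$.

Assume (b). The iteration map $N$ is continuous away from $0$, and local convergence makes it continuous at $0$. So $x-N(x)$ has degree one on a small sphere. Since $f(x)=B(x)(x-N(x))$, formula (8) gives (a).

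Assume (a), and write $d=\sigma+m$ with $\sigma=\pm1$ and $m\in m_n\mathbb Z$. Choose $G:S\to SO(n)$ with $\deg(Ga)=m$. Multiply it on the right by a constant orthogonal matrix that fixes $a$ and has determinant $\sigma$. By (8), the map $u\mapsto G(u)u$ now has degree $d$.

Let $V$ be a punctured ball on which $f$ is continuous and nonzero. It is homotopy equivalent to $S$, so by Hopf's theorem there is a homotopy $v_t:V\to S$ from $G(u(\cdot))u(\cdot)$ to $v$. The map

$$O(n)\times S\to S\times S,\qquad (Q,u)\mapsto(u,Qu), \tag{9}$$

is a surjective submersion of compact manifolds, hence a fibre bundle. Lift the homotopy $(u,v_t)$, starting from $(G(u),u)$. At $t=1$ we obtain a continuous $Q:V\to O(n)$ with $Q(x)u(x)=v(x)$.

The field $A$ in (7) is then continuous and nonsingular, and $A(x)x=f(x)$. The iteration with $B=A$ reaches $0$ in one step, which gives (b). Under (3), $A$ satisfies (5) with $c=1/\kappa$ and $C=L$, which gives (c).

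If (c) holds with derivative $A$, Proposition 1 shows that $x-A(x)^{-1}f(x)=o(\|x\|)$, and (b) follows. Trivially, (c) implies (d).

Finally assume (d), and put $\varepsilon=c/4$ with $c$ from (5). On a small punctured ball $V$, choose $A_z\in\mathcal A(z)$ for each $z$. By (4) we may suppose that $\|f(z)-A_zz\|<\varepsilon\|z\|$. Choose $r_z>0$ such that, for $\|x-z\|<2r_z$, we have

$$x\in V,\qquad \|f(x)-A_zx\|<\varepsilon\|x\|,\qquad \mathcal A(x)\subset\mathcal A(z)+\varepsilon\mathbb B,$$

where $\mathbb B$ is the unit ball of matrices. Take a locally finite partition of unity $\{\theta_z\}$ subordinate to the open balls of centre $z$ and radius $r_z$, and put $M(x)=\sum_z\theta_z(x)A_z$. Then $\|f(x)-M(x)x\|\le\varepsilon\|x\|$.

Among the points $z$ with $\theta_z(x)>0$, let $z^*$ have the largest radius. All the others lie within $2r_{z^*}$ of $z^*$, so convexity gives $M(x)\in\mathcal A(z^*)+\varepsilon\mathbb B$. The continuous field

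$$A(x)=M(x)+\frac{(f(x)-M(x)x)\otimes x}{\|x\|^2} \tag{10}$$

satisfies $A(x)x=f(x)$, and it satisfies (5) with constants $c/2$ and $C+c/2$. This gives (c). ∎

Condition (a) fails for very simple functions. Consider

$$f(\xi_1,\dots,\xi_n)=(|\xi_1|,\xi_2,\dots,\xi_n)\qquad\text{and}\qquad f(\zeta,x')=(\zeta^2/|\zeta|,\,x'), \tag{11}$$

where $(\zeta,x')\in\mathbb C\times\mathbb R^{n-2}$ and $\zeta^2/|\zeta|$ is read as $0$ at $\zeta=0$. Both are Lipschitz and satisfy $\|f(x)\|=\|x\|$. Their indices are $0$ and $2$, so both violate (a) for every $n\ge3$ other than $4$ and $8$. The index and property (3) survive the addition of any continuous $h$ with $\|h(x)\|\le\mu\|x\|$, $\mu<1$. The obstruction is therefore stable under perturbation. Note that (b) does not cover iterations with memory or with discontinuous matrices.

In infinite dimensions the obstruction disappears. To obtain the uniform bounds (5) we use the theorem of Benyamini and Sternfeld [15]: in every infinite-dimensional normed space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.

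**Proposition 2 (bounded transport on the sphere).** *Let $Y$ be infinite-dimensional, with unit sphere $S_Y$. There are $a\in S_Y$ and a continuous map $G$ from $S_Y$ to the invertible operators on $Y$ such that $G(y)a=y$ and both $\|G(y)\|$ and $\|G(y)^{-1}\|$ are bounded.*

**Proof.** The open sets $\{y\in S_Y:\langle y^*,y\rangle>1/2\}$, with $\|y^*\|=1$, cover $S_Y$. Averaging the functionals by a partition of unity and rescaling gives a continuous $\phi:S_Y\to Y^*$ with $\langle\phi(y),y\rangle=1$ and $\|\phi(y)\|\le2$.

Let $R$ be a retraction of the ball onto $S_Y$ with Lipschitz constant $\ell$, and fix an integer $m\ge4\ell$. Put $a=R(0)$, and for $y\in S_Y$ put $y_j=R(jy/m)$. Then $y_0=a$, $y_m=y$ and $\|y_{j+1}-y_j\|\le1/4$. The operator

$$G_j=I+(y_{j+1}-y_j)\otimes\phi(y_j)$$

depends continuously on $y$, maps $y_j$ to $y_{j+1}$, and satisfies $\|G_j-I\|\le1/2$. So $G=G_{m-1}\cdots G_0$ has the required properties, with bound $2^m$. ∎

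**Theorem 3 (classification of spaces).** *The following are equivalent:*

*(a) Every continuous $f:X\to Y$ satisfying (3) has a continuous Dennis–Moré derivative at $\bar x$.*

*(b) $X$ is isomorphic to a subspace of $Y$, and if $\dim X=\dim Y<\infty$, then this dimension is 1, 2, 4 or 8.*

*In particular, for $X=Y$, property (a) holds exactly when $\dim X\in\{1,2,4,8,\infty\}$.*

**Proof.** Assume (a), and apply it to $f(x)=\|x\|y$ with $y\ne0$. By (5), the values of the derivative near $0$ embed $X$ in $Y$. The restriction on the dimension follows from Theorem 2 and (11), since passing to equivalent norms affects neither (3) nor the definition.

Assume (b). Suppose first that $Y$ is infinite-dimensional, and let $J:X\to Y$ be an isomorphic embedding. With $G$ from Proposition 2, put

$$A(x)=\frac{\|f(x)\|}{\|Jx\|}\;G\!\left(\frac{f(x)}{\|f(x)\|}\right)G\!\left(\frac{Jx}{\|Jx\|}\right)^{-1}J. \tag{12}$$

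This field is continuous and satisfies both $A(x)x=f(x)$ and (5). If $X=Y=\mathbb R^n$ with $n=1,2,4,8$, use (12) with $J=I$ and with $G(y)$ equal to left multiplication by $y$ in the real numbers, complex numbers, quaternions or octonions.

There remains the case $X=\mathbb R^n\subset Y=\mathbb R^m$ with $n<m$. Any two continuous maps from a punctured ball of $\mathbb R^n$ into the unit sphere of $\mathbb R^m$ are homotopic. Lift a homotopy from $(u,u)$ to $(u,v)$ through the bundle (9) for $\mathbb R^m$, starting from $Q=I$. Then use (7), restricted to $\mathbb R^n$. ∎

When $f$ is a gradient, one wants the derivative to be self-adjoint, like a Hessian. Dimensions 4 and 8 are then lost, and the index no longer decides the matter. For a unit vector $u$ and any vector $r$ in a Hilbert space, we use the correction from Powell's symmetric Broyden update,

$$\Delta(u,r)=r\otimes u+u\otimes r-\langle r,u\rangle\,u\otimes u.$$

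It is self-adjoint, maps $u$ to $r$, and has norm at most $3\|r\|$.

**Theorem 4 (self-adjoint derivatives).** *Let $X$ be a Hilbert space. If $\dim X\in\{1,2,\infty\}$, every continuous $f:X\to X$ satisfying (3) has a continuous Dennis–Moré derivative with self-adjoint values. If $3\le\dim X<\infty$, there is a function $g$ with Lipschitz gradient, smooth away from $0$, with $g(0)=0$ and $g(x)\ge\|x\|^2/8$, such that $f=\nabla g$ satisfies (3) at $0$, has index one there, and has no such derivative.*

**Proof.** For the first statement we use (7). We need a continuous self-adjoint $Q$ with $Qu=v$ such that $Q$ and $Q^{-1}$ are bounded. In dimension one take $Q=\pm1$. In dimension two take the unique reflection that maps $u$ to $v$.

Let $X$ be infinite-dimensional. We construct a continuous unit field $w\perp u+v$ on a punctured ball $V$. Where $\|u-v\|\ge1/6$, put $w=(u-v)/\|u-v\|$. On $V_1=\{\|u-v\|\le1/6\}$, let $T$ be the adjoint of $G((u+v)/\|u+v\|)$, with $G$ from Proposition 2. It maps $(u+v)^\perp$ onto $a^\perp$.

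The field $Tw/\|Tw\|$ is already defined where $\|u-v\|=1/6$. By Dugundji's theorem, it extends continuously to $V_1$ with values in the unit ball of $a^\perp$. Compose the extension with a retraction of that ball onto its sphere, apply $T^{-1}$, and normalize. This defines $w$ on $V_1$.

Put $R=I-2w\otimes w$. Since $w\perp u+v$,

$$v-Ru=-(u-v)+\langle w,u-v\rangle w.$$

This vector vanishes outside $V_1$ and has norm at most $1/6$ on $V_1$. Hence $Q=R+\Delta(u,v-Ru)$ is self-adjoint, maps $u$ to $v$, and lies within $1/2$ of the reflection $R$. The first statement follows.

Now let $X=\mathbb R^n$ with $n\ge3$. Let $\Sigma=\{1<\|x\|<2\}$, fix $z$ with $\|z\|=3/2$, and consider the spherical cap

$$D=\{x:\ \|x-z\|=1/4,\ \langle z-x,x\rangle\ge0\}.$$

On $\{0<\|x-z\|<1/2\}$ define two embeddings into $\Sigma$ by

$$\chi_\pm(x)=\Big(\tfrac32\pm\big(\|x-z\|-\tfrac14\big)\Big)\,Q_\pm\frac{x-z}{\|x-z\|},$$

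with constant orthogonal matrices $Q_\pm$ chosen so that $\chi_\pm$ preserve orientation. Removing the ray $\{tz:t\ge1\}$ from their domain leaves a set diffeomorphic to $\mathbb R^n$ that contains $D$. So the domain contains a smoothly embedded closed ball $W$ with $D$ in its interior.

By the disc theorem [16, Chapter 8, Theorem 3.1], two equally oriented embeddings of a closed $n$-ball in a connected $n$-manifold without boundary differ by a compactly supported diffeomorphism. Thus $\chi_\pm|_W$ extend to diffeomorphisms $\psi_\pm$ of $\Sigma$ that equal the identity near its boundary.

For $j\in\mathbb Z$ and $x\in2^{-j}\Sigma$, put $\psi(x)=2^{-j}\psi_+(2^jx)$ if $j$ is even and $\psi(x)=2^{-j}\psi_-(2^jx)$ if $j$ is odd. Put $\psi(x)=x$ elsewhere, and let $g=\frac12\|\psi\|^2$.

Away from $0$ the function $g$ is smooth and has no critical points, and $g(4x)=16g(x)$. Hence its Hessian is bounded, $f=\nabla g$ is Lipschitz, and (3) holds. Since $\psi$ preserves each shell, $g(x)\ge\|x\|^2/8$. On the spheres $\|x\|=2^{-j}$ we have $f(x)=x$, so the index is one. By construction,

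$$f(2^{-j}x)=6(-1)^j\,2^{-j}(x-z)\qquad\text{for }x\in D. \tag{13}$$

Suppose that $A$ is a continuous symmetric Dennis–Moré derivative. By (4), the term $\Delta(u(x),(f(x)-A(x)x)/\|x\|)$ tends to zero with $x$. After adding it, we may assume that $A(x)$ is nonsingular and $A(x)x=f(x)$ on a punctured ball. The numbers of positive and negative eigenvalues are constant there.

For large $j$, put $M(x)=(-1)^{j+1}A(2^{-j}x)$ for $x\in D$. By (13), $M(x)x=6(z-x)$. We claim that $M(x)$ has exactly one positive eigenvalue. Applied to an odd and an even $j$, the claim gives $n=2$, a contradiction.

To prove the claim, let $b(x)$ be the orthogonal projection of $x-z$ on $z^\perp$. The cap $D$ is smaller than a hemisphere, so $b$ maps it homeomorphically onto a closed ball of some radius $r_0$ in $z^\perp$. The quantity $\langle M(x)x,x\rangle$ is positive for $\|b(x)\|<r_0$ and zero on the rim. In particular, the number $p$ of positive eigenvalues is at least one.

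Since $\mathbb R^n=\mathbb Rx\oplus z^\perp$, for $\|b(x)\|<r_0$ the Schur complement

$$q_x(h)=\langle M(x)h,h\rangle-\frac{\langle M(x)x,h\rangle^2}{\langle M(x)x,x\rangle},\qquad h\in z^\perp,$$

is a nondegenerate quadratic form with $p-1$ positive eigenvalues. Because $\langle M(x)x,b(x)\rangle=-6\|b(x)\|^2$, there is $r\in(0,r_0)$ such that

$$q_x(b(x))<0\quad\text{whenever }\|b(x)\|=r. \tag{14}$$

If $p\ge2$, the positive eigenspaces of $q_x$ form a nonzero vector bundle over the ball $\|b\|\le r$. This bundle is trivial, so there is a continuous unit field $h(x)\in z^\perp$ with $q_x(h(x))>0$. Brouwer's fixed point theorem gives an $x$ with $b(x)=rh(x)$, which contradicts (14). Hence $p=1$. ∎

We turn finally to variational inequalities. It is remarked in [2] that the sufficiency of (2) for generalized equations extends to Kummer differentiable functions. The polyhedral case is reduced there to the critical cone. Accordingly, let $K\subset\mathbb R^n$ be a polyhedral convex cone with polar $K^\circ$. Its normal cone is $N_K(x)=K^\circ\cap x^\perp$ for $x\in K$ and is empty otherwise. Let $f(0)=0$, and replace (1) by

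$$f(x_k)+B_k(x_{k+1}-x_k)+N_K(x_{k+1})\ni0. \tag{15}$$

Admissible sequences are defined as before, with $\bar x=0$. Strong subregularity of $f+N_K$ at $0$ for $0$ means that

$$\|x\|\le\kappa\,d(0,f(x)+N_K(x))\quad\text{for all $x\in K$ near $0$}. \tag{16}$$

The cone $K$ is *pointed* if it contains no line. In the next result no continuity is required of the derivative.

**Theorem 5 (variational inequalities).** *For a polyhedral convex cone $K$, the following are equivalent:*

*(a) Every Lipschitz $f:\mathbb R^n\to\mathbb R^n$ with $f(0)=0$ that satisfies (16) has a Kummer derivative $\mathcal A$ at $0$ such that, for admissible sequences of (15), condition (2) with $A_k\in\mathcal A(x_k)$ implies q-superlinear convergence.*

*(b) $K$ is pointed or is a subspace.*

**Proof.** Suppose (b) fails. Then there is a unit vector $u$ with $\pm u\in K$, and there is $w\in K^\circ$ with $-w\notin K^\circ$. The function $f(x)=\|x\|w$ satisfies (16) with $1/\kappa=d(-w,K^\circ)$.

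Let $t_k\to0$ be any nonzero numbers of alternating sign, and put $x_k=t_ku$ and $B_k=\nabla f(x_k)$. Then $B_kx_k=f(x_k)$ and

$$f(x_k)+B_ks_k=B_kx_{k+1}=-|t_{k+1}|\,w\in-K^\circ=-N_K(x_{k+1}),$$

so (15) holds. Since $s_k$ is a multiple of $x_k$, every Kummer derivative satisfies

$$\frac{\|(B_k-A_k)s_k\|}{\|s_k\|}=\frac{\|f(x_k)-A_kx_k\|}{\|x_k\|}\to0.$$

The convergence can be arbitrarily slow, so (a) fails.

Assume (b), with $K\ne\{0\}$. Let $\Gamma$ be the compact set of cluster points of $(x,f(x))/\|x\|$ as $x\to0$ in $K\setminus\{0\}$. Fix $(u,y)\in\Gamma$. As $f$ is Lipschitz, $y=\lim f(t_ju)/t_j$ for some $t_j\downarrow0$. Thus (16) gives $0\notin y+N_K(u)$. Also $0\notin-y+N_K(-u)$. Indeed, if $K$ is pointed this set is empty, and if $K$ is a subspace it equals $-(y+N_K(u))$.

Let $\mathcal M$ be the affine space of matrices $M$ with $Mu=y$. Let $Z$ be the span of a nonzero face of $K$, with orthogonal projection $P_Z$. For unit vectors $h\in Z\setminus\{\pm u\}$, the map $(M,h)\mapsto P_ZMh\in Z$ is a submersion, since $h$ is independent of $u$. Its zero set is empty or is a manifold of dimension $\dim\mathcal M-1$, and so it projects to a null set in $\mathcal M$. Choose $M$ outside these finitely many null sets.

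If a unit vector $h$ satisfied $0\in Mh+N_K(h)$, then $Mh$ would be orthogonal to the smallest face containing $h$. This forces $h=\pm u$, which we have excluded. By compactness and the closedness of the graph of $N_K$, there is $c_M>0$ with

$$d(0,Mh+N_K(h))\ge c_M\|h\|\qquad\text{for all }h\in K.$$

Finitely many of the open sets $\{(u',y'):\|y'-Mu'\|<c_M/2\}$ cover $\Gamma$. Hence for each small $x\in K\setminus\{0\}$ we can pick one of finitely many matrices $M=M(x)$ with $\|f(x)-Mx\|<c_M\|x\|/2$. At all other points put $M(x)=0$.

Define $A$ by (10). Since $A(x)x=f(x)$, it is a Kummer derivative. Let $c$ be the least of the numbers $c_M/2$. Then $d(0,A(x)h+N_K(h))\ge c\|h\|$ for all $h\in K$ and all small $x\in K\setminus\{0\}$. For an admissible sequence, $x_k\in K$ for $k\ge1$, and (15) reads

$$-(B_k-A_k)s_k\in A_kx_{k+1}+N_K(x_{k+1}).$$

Condition (2) now gives $c\|x_{k+1}\|\le o(\|x_k\|+\|x_{k+1}\|)$, so the convergence is q-superlinear. ∎

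Thus (a) holds for the nonnegative orthant, and it fails for $\mathbb R^l\times\mathbb R^m_+$ whenever $l,m\ge1$.

Two questions remain open here. We do not know a criterion, comparable to Theorem 2, for an individual gradient to have a continuous symmetric Dennis–Moré derivative. Nor do we know for which functions the derivative in Theorem 5 can be chosen continuous.
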